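# The Gate Exponent of Quantum Rényi Entropy Estimation for Non-Integer Orders Above One at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong, Gao, and Li estimate the Rényi entropy of non-integer order $\alpha>1$ of a distribution on $n$ labels to constant accuracy with $\widetilde O(n^{\max\{1/2,\,1-1/\alpha\}})$ purified queries. We determine how far this exponent can be lowered when every gate is counted. Our circuits consist of queries and two-qubit gates, with no limit on the number of qubits and no random-access gates. For fixed accuracy, every fixed $\alpha>1$ other than $2$, and oracles acting on between $22\log_2n$ and $n^{o(1)}$ qubits, the optimal circuit size is
$$n^{\max\{\frac12,\ \frac34(1-\frac1\alpha)\}+o(1)}.$$
The lower bound is unconditional. Its proof also shows that, for $\alpha\ge2$, the query exponent $1-1/\alpha$ is optimal among unitary circuits on $n^{o(1)}$ qubits. The upper bound comes from a recursive quantum walk. The same walk decides element distinctness on $n$ items with at most one colliding pair in $n^{3/4+o(1)}$ gates.

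## I. Introduction

The Rényi entropy of a distribution $\mathbf p=(p_i)_{i=1}^n$ is
$$H_\alpha(\mathbf p)=\frac{\log P_\alpha(\mathbf p)}{1-\alpha},\qquad P_\alpha(\mathbf p)=\sum_ip_i^\alpha .$$
For non-integer $\alpha>1$, a classical estimator needs almost $n$ samples [10]. Quantum estimators do better when they can apply and invert a unitary that prepares a purification of $\mathbf p$ [3].

At constant accuracy, Wang, Zhang, and Li [4] used $\widetilde O(n^{1-1/(2\alpha)})$ such queries. Building on the multi-level method of [5], Xiong, Gao, and Li [1] reduced this to
$$\widetilde O\big(n^{\max\{1/2,\,1-1/\alpha\}}\big).\tag{1}$$
The lower bounds of [6] and [2] have exponent $1/2$, which leaves a gap for $\alpha>2$.

Although [1] counts only queries, its estimator is economical in other respects too. For an oracle on $w$ qubits, it needs $\widetilde O(w)$ qubits and $\widetilde O(w)$ gates per query. The algorithms with smaller exponents for integer orders [7], [8] consult a large table in superposition. In an ordinary circuit, each consultation costs about as many gates as the table has entries. We therefore ask:

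> How far can the exponent in (1) be lowered if the work between queries is counted as well?

### A. Main results

Fix $\alpha>1$ and an additive error $\epsilon\in(0,1)$, and put
$$\gamma(\alpha)=\max\Big\{\frac12,\ \frac34\Big(1-\frac1\alpha\Big)\Big\}.$$
The size of a circuit is its total number of queries and two-qubit gates.

*1) A smaller estimator:* Theorem 1 gives circuits of size $O(w\,n^{\gamma(\alpha)+\delta})$ for every $\delta>0$. For all $\alpha>2$ this improves (1) polynomially, in queries as well as gates. The exponent $1/2$ extends up to $\alpha=3$.

*2) A matching lower bound:* For $22\log_2n\le w\le n$, Theorem 2 shows that every estimator has size
$$\Omega\big(n^{\frac34(1-1/\alpha)}/\sqrt w\big).$$
With the square-root bound for non-integer orders, this makes $\gamma(\alpha)$ the exact exponent when $\alpha\ne2$ and $w=n^{o(1)}$. At $\alpha=2$ we only place the exponent in $[3/8,1/2]$. We do not determine the dependence on $\epsilon$.

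*3) Memory is necessary:* For the same oracles, Theorem 2 shows that a unitary estimator with $T$ queries on $S$ qubits has $T\sqrt S=\Omega(n^{1-1/\alpha})$. For $\alpha\ge2$, a unitary circuit that improves (1) polynomially must therefore use polynomially many qubits.

The hard oracles have random garbage states. We do not claim these lower bounds for the more special oracles given by reversible classical samplers.

### B. Related works

*Quantum entropy estimation:* Montanaro [8] and Li and Wu [7] reduced integer orders to $k$-distinctness, and Xiong [9] treats integer orders under purified access. For reversible classical samplers, the query exponent in [7] is $\nu(1-1/\alpha)$ with $\nu<3/4$. This is strictly below the exponent of our gate lower bound.

*Collision problems without random access:* Grover and Rudolph [11] questioned whether query savings for collision problems survive the cost of memory. The $\widetilde O(n^{3/4})$ running time of Buhrman et al. [12] for element distinctness relies on random access. Without it, Chailloux, Naya-Plasencia, and Schrottenloher [13] obtained exponent $2/5$ for collision finding. Jaques and Schrottenloher [14] obtained $6/7$ for finding one special collision of a random function. Their cost model, in which idle qubits are free, is the one used here. Corollary 1 reaches $3/4$ for deciding whether a unique collision is present.

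*Lower bounds beyond queries:* Time–space bounds for collision search are known for label-symmetric algorithms [15] and, with weaker exponents, for general algorithms [16]. Wang [17] derives time lower bounds for testing quantum states from sample lower bounds. Our gate bound assumes neither symmetry nor limited space.

*Borrowed techniques:* The estimator uses precision sampling [18] and the search for the scale of $P_\alpha$ from [1]. Its reflections follow quantum walk search [19] and nested walks [20]. Our ladders are a coherent form of simulated tempering [21], and the use of stored copies of a state to reflect about it goes back to [22], [23]. In the lower bound, we handle an oracle-dependent input state by taking high powers of an operator, in the spirit of [24], and we sum errors dyadically as in Young integration [25].

### C. Organization

Section II fixes the model and the standard subroutines. Section III constructs the estimator, and Section IV proves the lower bounds. Two proofs are deferred to the Appendix.

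## II. Preliminaries

### A. Notation

Throughout, $n$ is sufficiently large. Let $\ell$ be the least power of two that is at least $\log^2n$. A quantity is *negligible* if it is $e^{-\Omega(\ell)}$. Our circuits have polynomial size, so negligible errors remain negligible when summed, and we omit them. For a nonzero vector $u$, we write $[u]$ for the projector onto its span and $\hat u=u/\|u\|$.

### B. Purified quantum query-access

**Definition 1.** A purified oracle of *width* $w$ for $\mathbf p$ is a unitary on $w$ qubits with
$$U_p|0\rangle=\sum_i\sqrt{p_i}\,|\phi_i\rangle|i\rangle,$$
where the $|\phi_i\rangle$ are arbitrary unit vectors. A query applies $U_p$ or $U_p^\dagger$, possibly with a control qubit.

**Definition 2.** A circuit is a fixed sequence of queries and two-qubit gates, each acting on any choice of qubits. It starts from the all-zero state and is measured at the end. It is an *estimator* if, for every $\mathbf p$ on $[n]$ and every oracle of width $w$ for $\mathbf p$, its output is within $\epsilon$ of $H_\alpha(\mathbf p)$ with probability at least $2/3$.

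Random choices, intermediate measurements, and classical processing are simulated reversibly and count toward the size.

### C. Tests and standard subroutines

A *test* for a projector $P$ implements the controlled reflection $2P-I$ and restores its ancillas. A test and a block-encoding of $P$ can each be made from $O(1)$ uses of the other. We use the following facts, all with negligible error.

- **(F1)** [26] Let $F$ be a block-encoded Hermitian matrix and $Q$ a real even polynomial bounded by $1$ on $[-1,1]$. Then $Q(F)$ can be block-encoded with $O(\deg Q)$ uses of the encoding.
- **(F2)** [26] Suppose a circuit prepares $\Phi$ and $\|P\Phi\|\ge\rho$ for a known $\rho$. Then $\widetilde O(1/\rho)$ uses of the circuit and of a test for $P$ prepare $P\Phi/\|P\Phi\|$ up to a phase.
- **(F3)** [27] For constant $c>0$, one can distinguish $p_i\ge t$ from $p_i\le(1-c)t$ with $\widetilde O(w/\sqrt t)$ gates.
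- **(F4)** Let $\Phi=\Phi_0+\Phi_1$ be an orthogonal decomposition of a unit vector, and let a circuit $O$ fix $\Phi_0$ and negate $\Phi_1$. Suppose $\|\Phi_1\|$ is either negligible or at least $\rho$. Then $\widetilde O(1/\rho)$ uses of $O$ and of a test for $[\Phi]$ map $\Phi$ to $\Phi$ in the first case and to $-\Phi$ in the second.

For (F4), run phase estimation on $(2[\Phi]-I)O$ as in [27], take a majority of $O(\ell)$ repetitions, flip the sign if the phase is nonzero, and uncompute.

## III. Rényi Entropy Estimator ($\alpha>1$)

**Theorem 1.** *For fixed $\alpha>1$, $\epsilon\in(0,1)$, and $\delta>0$, there is an estimator of size $O(w\,n^{\gamma(\alpha)+\delta})$.*

Fix a small $\sigma>0$, let $b$ be a power of two with $n^\sigma\le b<2n^\sigma$, and set
$$a=\ell b,\qquad \beta=ab,\qquad K=\ell\beta .$$
The exponent in $b^{O(1)}$ never depends on $\sigma$. The powers of $\log n$ hidden by $\widetilde O$ may.

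The main task is to detect one heavy label. We hash the labels onto the leaves of a tree with branching $\beta\approx b^2$. We then hold a superposition of subtrees in which each node keeps at most $b$ children. Each level costs a factor of about $\sqrt b$ for varying the children, and about $b$ for turning a test on nodes into a test on their children. The product is about $\beta^{3/4}$. Data moves only within a node or between a node and its children, so random access is not needed.

### A. Batch tests

A *batch test* for projectors $P_1,\dots,P_k$ on separate registers is a test for
$$\bigotimes_{i=1}^k\big(|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes P_i\big).$$
The extra qubits are *switches*. The test asks only whether all switched-on registers pass. By linearity, the $P_i$ may depend on the basis state of other registers that serve only as controls.

**Lemma 1.** *Let $\tau\ge1$, and let projectors $P_i,Q_i,Q_i'$ fix a nonzero vector $\Omega_i$. Suppose every $\phi$ in the range of $P_i$ satisfies*
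$$\operatorname{dist}(\phi,\mathbb C\Omega_i)\le\tau\max\{\|(I-Q_i)\phi\|,\|(I-Q'_i)\phi\|\}.\tag{2}$$
*Then a batch test for the $[\Omega_i]$ costs $\widetilde O(\tau)$ batch tests for each of the three families and $\widetilde O(\tau)$ other gates.*

*Proof.* Apply (2) to $P_i\phi$ for arbitrary $\phi$ and use the triangle inequality. For an absolute $c\in(0,1/2)$, this gives
$$F_i:=\tfrac13(P_i+Q_i+Q_i')\preceq I-c\tau^{-2}(I-[\Omega_i]).$$
Fix the switches, and take tensor products over the switched-on registers. The operator
$$F=\tfrac13\Big(\bigotimes P_i+\bigotimes Q_i+\bigotimes Q_i'\Big)$$
commutes with each $[\Omega_i]$ and satisfies $0\preceq F\preceq F_i$. It is the identity on the range of $\bigotimes[\Omega_i]$. Hence its remaining spectrum lies in $[0,s]$, where $s=1-c\tau^{-2}$.

The three batch tests give a block-encoding of $F$. Apply (F1) to $T_d(x/s)/T_d(1/s)$, where $T_d$ is the Chebyshev polynomial of even degree $d=\Theta(\tau\ell)$. ∎

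Each register below has a distinguished known product state $|\varnothing\rangle$. A vector $B$ is *anchored* if $\langle\varnothing|B\rangle=1$ and $\|B\|^2\le C_0:=9e^6$.

**Lemma 2.** *Let $E_c$ be mutually orthogonal projectors with $\sum_cE_cA=A\ne0$, and let the $B_c$ be anchored. Then $\Omega=\sum_cE_cA\otimes B_c$ satisfies the hypotheses of Lemma 1 with $\tau=\sqrt{C_0}$ and*
$$P=\sum_cE_c\otimes[B_c],\qquad Q=Q'=I-(I-[A])\otimes[\varnothing].$$

*Proof.* Both projectors fix $\Omega$. The map $\xi\mapsto\sum_cE_c\xi\otimes B_c$ has norm at most $\sqrt{C_0}$ and sends $A$ to $\Omega$. Any $\phi$ in the range of $P$ is the image of $\xi=(I\otimes\langle\varnothing|)\phi$, and $\operatorname{dist}(\xi,\mathbb CA)=\|(I-Q)\phi\|$. ∎

A batch test for $Q$ is a batch test for $[A]$ whose switches are on only where the second register is $|\varnothing\rangle$.

We next connect $|\varnothing\rangle$ to a product of $m$ states. Take anchored vectors $B_{s,t}$ for $s\in[m]$ and $t\in[a']$, with $m,a'\le b^{O(1)}$, and a known $\lambda\ge1$. Put $h=\lceil5\sqrt m\rceil$ and $\theta_r=\pi r/(2h)$, and define
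$$Y_s=\frac1{\sqrt{\lambda a'}}\sum_{t=1}^{a'}|t\rangle B_{s,t},\qquad
\Xi_r=\bigotimes_{s=1}^m\big(\cos\theta_r\,|0\rangle|\varnothing\rangle+\sin\theta_r\,Y_s\big).$$
The *ladder* is the vector
$$\sum_{r=0}^h\sqrt{\mu_r}\,|r\rangle\,\Xi_r,\qquad \mu_0=\mu_h=1,\quad \mu_r=1/h\ \text{ otherwise}.$$
We call $r$ the *clock*, the $m$ factors *slots*, and $t$ the *name* in a slot. A slot is *occupied* if its name is nonzero. When $a'=1$ and every $B_{s,1}=u$, we write $\mathrm{Lad}_{m,\lambda}(u)$.

Put $z_s=\|Y_s\|^2$ and $Z_r=\|\Xi_r\|^2=\prod_s(\cos^2\theta_r+z_s\sin^2\theta_r)$. The ladder is *balanced* if
$$\tfrac12\le z_s\le2\ \text{ for all }s,\qquad Z_{r'}\le e^3Z_r\ \text{ for all }r'\ge r .$$
A balanced ladder has squared norm at most $3e^3$. It is anchored, with its $r=0$ term as $|\varnothing\rangle$.

**Lemma 3.** *A batch test for $k$ balanced ladders, each on $s_0$ qubits, costs $\widetilde O(\sqrt m)$ rounds. Each round uses $O(ks_0)+kb^{O(1)}$ gates and one batch test on $km$ registers. The latter tests $[B_{s,t}]$ in each occupied slot $s$, with name $t$, of a switched-on ladder.*

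The proof is in the Appendix.

### B. Searching a tree

**Lemma 4.** *Let $M=\beta^L\le n^{O(1)}$ with $L\ge1$, and let*
$$u=M^{-1/2}\sum_{y\in[M]}|y\rangle u_y,\qquad u_y=|0\rangle+v_y,\quad v_y\perp|0\rangle,$$
*where each $u_y$ is on $O(w)$ qubits. Assume the following.*

1. *$\|v_y\|^2\le2/\ell$ for all $y$, and $\|v_y\|^2\le1/K$ for all but at most one $y$.*
2. *For known $m\le\ell^2$ and $\lambda$, every $\Omega_y=\mathrm{Lad}_{m,\lambda}(u_y)$ is balanced.*
3. *A known projector $\Pi$ has a test of size $wb^{O(1)}$, and each $\|\Pi\Omega_y\|$ is either negligible or at least $b^{-3}$. In the second case $y$ is called marked.*

*Given a circuit of size $c_0$ that prepares $\hat u$, one can decide whether a marked $y$ exists, with negligible error, in size $(c_0+w)M^{3/4}b^{O(1)}$.*

*Proof.* Arrange $[M]$ as the leaves of a $\beta$-ary tree. Its height $L$ is bounded by a constant depending on $\sigma$. The children of a node $x$ are written $xc$, with $c=(s,t)\in[b]\times[a]$. Step 5 chooses the arrangement and numbers $\lambda_1,\dots,\lambda_L\ge1$.

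*Step 1: the states.* For an internal node put
$$u_x=\beta^{-1/2}\sum_c|c\rangle u_{xc}.$$
At the root this is $u$, with the leaves relabelled. The value $\|u_x\|^2$ is the average of $\|u_y\|^2$ over the leaves below $x$, so it lies in $[1,1+3/K]$. Thus $u_x$ is anchored, with $|\varnothing\rangle=|+\cdots+\rangle|0\rangle$, and
$$A_x=\mathrm{Lad}_{K,1}(u_x)$$
is balanced, with $1\le Z_r\le e^3$. Write $A_x=A_x'+A_x''$, where $A''_x=|h\rangle(|1\rangle u_x)^{\otimes K}$ is the top term.

For $x$ of height $j\ge1$, let $B_x$ be the ladder with $m=b$, $a'=a$, $\lambda=\lambda_j$, and $B_{s,t}=\Omega_{x(s,t)}$. Step 5 ensures that
$$|z_s-1|\le b^{-1/2}\ \text{ for all }s,\qquad\Big|\sum_s(z_s-1)\Big|\le1.\tag{3}$$
Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, it follows that $-2\le\log Z_r\le1$. So $B_x$ is balanced. Define
$$\Omega_x=A'_x\otimes|\varnothing\rangle+A_x''\otimes B_x .$$
This vector is anchored, and it occupies $wb^{j+O(1)}$ qubits. Whenever it contains a child, it also contains $K$ copies of $\hat u_x$.

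*Step 2: passing a test to the children.* Suppose each of $k$ nodes $x$ holds $\hat u_x^{\otimes K}$ and names at most $b$ distinct children. We claim that a batch test for the $[u_{xc}]$ of the named children costs $\widetilde O(b)$ batch tests for the $[u_x]$ and $kwb^{O(1)}$ gates. The copies are preserved.

Let $E_i$ be the projector saying that the $i$th copy is correct at all $k$ nodes. The $E_i$ commute, so $K^{-1}\sum_iE_i$ has no eigenvalue in $(1-1/K,1)$. This average is block-encoded by $O(1)$ batch tests and controlled swaps. The polynomial from Lemma 1 then gives a test for $E=\prod_iE_i$ with $\widetilde O(\sqrt K)=\widetilde O(b)$ batch tests.

Each copy has the form $\hat u_x=\sum_c\sqrt{\pi_c}\,|c\rangle\hat u_{xc}$, with $\pi_c\ge1/(2\beta)$. Define a unitary $\mathsf W$, controlled on the leading digits $c$ of the copies. For each switched-on child $xc$, it swaps the register under test with the remainder of the first copy whose digit is $c$, if there is one. Some digit is missing at a given node with probability at most $\beta e^{-\ell/2}$, which is negligible.

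Let $\Theta$ be the joint state of the copies and $P$ the desired batch projector. Every unit vector $\phi$ satisfies $(\langle\phi|\otimes I)\,\mathrm{SWAP}\,(|\phi\rangle\otimes I)=[\phi]$. Therefore
$$(\langle\Theta|\otimes I)\,\mathsf W\,(|\Theta\rangle\otimes I)=P .$$
It follows that $\mathsf W^\dagger(2E-I)\mathsf W$ maps $\Theta\otimes\phi$ to $\Theta\otimes(2P-I)\phi$, which proves the claim.

*Step 3: testing the $\Omega_x$.* We construct a batch test for the $[\Omega_x]$ of any $k$ nodes of height $j$. It depends on the nodes only through $\mathsf q_j$ calls to the batch test for their $[u_x]$, and it uses $k\mathsf g_j$ other gates. A switched-off node stays switched off in every call. Lemma 3 gives $\mathsf q_0\le b^{O(1)}$ and $\mathsf g_0\le wb^{O(1)}$.

For $j\ge1$, apply Lemma 2 with $A=A_x$ and
$$P=[\text{clock}\ne h]\otimes[\varnothing]+[A_x'']\otimes[B_x].$$
By Lemma 3, the test for $[A_x]$ takes $b^{O(1)}$ calls. To test $P$, first test it with $[B_x]$ replaced by $I$, and record the outcome coherently. If it passes, every switched-on node with clock $h$ has correct copies. Test $[B_x]$ at these nodes, and then erase the recorded outcome.

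By Lemma 3, testing $[B_x]$ takes $\widetilde O(\sqrt b)$ runs of the height-$(j-1)$ test on $kb$ nodes. Different slots name different children, so Step 2 serves every call made by these runs. Hence
$$\mathsf q_j\le\widetilde O(b^{3/2})\,\mathsf q_{j-1}+b^{O(1)},\qquad
\mathsf g_j\le\widetilde O(b^{3/2})\,\mathsf g_{j-1}+wb^{O(1)}(\mathsf q_{j-1}+b^j).$$
The factors $b^{O(1)}$ do not compound. As $L$ is bounded, we get $\mathsf q_j\le b^{3j/2+O(1)}$ and $\mathsf g_j\le wb^{3j/2+O(1)}$.

*Step 4: detecting a mark.* Call a node marked if it has a marked leaf below it. A *detector* for $k$ nodes of height $j$ acts on the state in which each switched-on node holds $\hat\Omega_x$. It negates this state if some switched-on node is marked, and fixes it otherwise. Define its costs $\mathsf q'_j,\mathsf g'_j$ as in Step 3.

At height $0$, use (F4), with $O$ flipping the sign when some switched-on register satisfies $\Pi$. This gives $\mathsf q_0'\le b^{O(1)}$ and $\mathsf g_0'\le wb^{O(1)}$.

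At height $j\ge1$, expand $\Phi=\bigotimes\hat\Omega_x$ according to the clocks and names of the $A_x$ and $B_x$. In each term, the occupied slots of the $B_x$ hold a product of states $\hat\Omega_{xc}$, and the copies needed for Step 2 are present. The height-$(j-1)$ detector therefore negates exactly the terms that contain a marked child. Let $\Phi_1$ be their sum.

If no switched-on node is marked, then $\Phi_1=0$. Otherwise some $x$ has a marked child $x(s,t)$. The part of $\Omega_x$ with both clocks at the top and name $t$ in slot $s$ has squared norm at least $e^{-2}/(C_0a)$. Thus $\|\Phi_1\|^2\ge e^{-2}/(C_0^2a)$. Now (F4) and Step 3 give a detector with $\widetilde O(\sqrt a)=\widetilde O(\sqrt b)$ iterations, and
$$\mathsf q'_j\le\widetilde O(b^{3/2})\,\mathsf q'_{j-1}+\widetilde O(\sqrt b)\,\mathsf q_j,$$
$$\mathsf g'_j\le\widetilde O(b^{3/2})\,\mathsf g'_{j-1}+\widetilde O(\sqrt b)\,\mathsf g_j+wb^{O(1)}\mathsf q'_{j-1}.$$
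So $\mathsf q_j',\mathsf g_j'$ obey the same bounds as $\mathsf q_j,\mathsf g_j$.

At the root, a test for $[u]$ costs $O(c_0)+wb^{O(1)}$ gates. Measuring $[\Omega_{\rm root}]$ on $|\varnothing\rangle$ prepares $\hat\Omega_{\rm root}$ with probability at least $1/C_0$, so $O(\ell)$ attempts suffice. A controlled run of the detector then gives the answer. Since $b^{3L/2}\le M^{3/4}$, the size is as stated.

*Step 5: choosing the tree.* We build it from the leaves upward. Suppose heights below $j$ are fixed, and let $\bar\lambda\in[1,C_0]$ be the mean of $\|\Omega_x\|^2$ at height $j-1$.

First we find $\lambda_j\ge1$ within $1/(4b)$ of $\bar\lambda$. The test for a single $[\Omega_x]$ accepts $|\varnothing\rangle$ with probability $\|\Omega_x\|^{-2}$. So $\widetilde O(b^2)$ repetitions at each of $\widetilde O(b^2)$ random nodes suffice. By (F2), we can prepare $\hat u_x$, and hence test $[u_x]$, with $\widetilde O(b^{L-j+1})$ preparations of $\hat u$. Multiplying by $\mathsf q_{j-1}$ stays within the size bound. We store $\lambda_j$ as one of $O(b)$ values that control the rotations in the ladders. This changes only the additive $b^{O(1)}$ terms.

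Next, index the nodes of height $j-1$ by $(i,c)\in\mathbb Z_{\beta^{L-j}}\times[\beta]$, and call $c$ the column. Draw a uniform bijection $\pi:[\beta]\to[b]\times[a]$ and independent uniform shifts $r_c$. Make $(i,c)$ child number $\pi(c)$ of node $i+r_c$.

Hoeffding's inequality holds both for independent variables and for sampling without replacement [28]. It gives three statements:

- For each slot, the average of its $a$ column means is within $b^{-1/2}/4$ of $\bar\lambda$.
- Given $\pi$, the children of any fixed parent are independent and uniform in their columns. So each of its slot averages is within a further $b^{-1/2}/4$ of that value.
- The average over all $\beta$ children of a parent is within $1/(4b)$ of $\bar\lambda$.

Each failure probability is negligible because $a/b=\beta/b^2=\ell$. A union bound gives (3) at every node. Finally, the relabelling of the leaves is computed reversibly from the stored shifts and bijections with $b^{O(1)}$ gates. ∎

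### C. Estimating $P_\alpha(\mathbf p)$ when an upper bound is given

**Lemma 5.** *Fix $\eta\in(0,1/8]$, and let $n^{1-\alpha}\le R\le1$. There is a circuit of size $w\,n^{\gamma(\alpha)}b^{O(1)}$ that, whenever $P_\alpha(\mathbf p)\le R$, estimates $P_\alpha(\mathbf p)$ to within $\eta R$ with probability at least $3/4$.*

*Proof.* Put $\Lambda=\beta^2$. Let $n'$ and $N$ be the least powers of two with $n'\ge bn$ and $N\ge\Lambda^{\alpha+1}$.

> **Algorithm 1: one trial for $P_\alpha(\mathbf p)/R$**
>
> 1. Draw pairwise independent $\xi_i$, uniform on $\{1/n',2/n',\dots,1\}$. Independently draw pairwise independent uniform colours $\chi(i)\in[N]$.
> 2. For every $q=(1+1/\ell)^k/(2bn)\le R^{1/\alpha}$ with $k\ge0$, and every colour $c$, put $\rho=2q^\alpha/R$ and $\mathcal A=\{i:\xi_i\le\rho,\ \chi(i)=c\}$. Add the output of $\mathrm{Find}(\mathcal A,q)$, defined below, to a list.
> 3. For each distinct listed $i$, use (F3) to accept if $p_i^\alpha\ge R\xi_i$ and reject if $(1+\eta/4)p_i^\alpha<R\xi_i$.
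> 4. Return the number of accepted labels.

Call $i$ a *target* if $p_i^\alpha\ge R\xi_i$. A target has $1/(2bn)\le p_i\le R^{1/\alpha}$, so some grid value satisfies $q\le p_i\le(1+1/\ell)q$. For this $q$ and $c=\chi(i)$, we have $i\in\mathcal A$.

Condition on $\xi_i$ and $\chi(i)$. Every other label lies in $\mathcal A$ with probability at most $\rho/N$, and at most $R(\Lambda/q)^\alpha$ labels have mass above $q/\Lambda$. By a union bound and Markov's inequality, with probability at least $1-3/\Lambda$,
$$\max_{j\in\mathcal A\setminus\{i\}}p_j\le q/\Lambda,\qquad\sum_{j\in\mathcal A\setminus\{i\}}p_j\le\rho.\tag{4}$$

We now define Find so that it returns $i$ under (4). Let $M$ be the least power of $\beta$ that is at least $\max\{\beta,\Lambda\rho/q\}$. Draw an $\ell$-wise independent hash function $f:[n]\to[M]$. Put $\kappa=1/(\ell qM)$ and
$$u=M^{-1/2}\sum_y|y\rangle|0\rangle+\sqrt\kappa\sum_{j\in\mathcal A}\sqrt{p_j}\,|f(j)\rangle|1,\phi_j,j\rangle .$$
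With $[n]$ in place of $\mathcal A$, the normalized vector takes one query to prepare. Hence (F2) prepares $\hat u$ in size $\widetilde O(w\sqrt{1+\kappa})$. In the notation of Lemma 4, $\|v_y\|^2$ is the mass of $\mathcal A\cap f^{-1}(y)$ divided by $\ell q$.

Measure mass in units of $q/\Lambda$. The mass that $\mathcal A\setminus\{i\}$ puts on a leaf is then a sum of $\ell$-wise independent variables in $[0,1]$, with total mean at most $1$. Its $\ell$th moment is at most the number of partitions of $[\ell]$, hence at most $\ell^\ell$. So it is at most $2\ell$ on every leaf, except with negligible probability. Consequently
$$\|v_y\|^2\le\frac2\Lambda\le\frac1K\quad(y\ne f(i)),\qquad \frac1\ell\le\|v_{f(i)}\|^2\le\frac1\ell+\frac2{\ell^2}.$$

Apply Lemma 4 with $m=\ell^2$ and $\lambda=1+1/\ell$, letting $\Pi$ select the top clock value.

- At $f(i)$ we have $1\le z_s\le1+2/\ell^2$, so $1\le Z_r\le e^2$. The ladder is balanced and the leaf is marked.
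- Elsewhere $1/2\le z_s\le1-1/(2\ell)$, so $Z_r$ decreases and $Z_h\le e^{-\ell/2}$. The ladder is balanced and the leaf is unmarked.

These bounds persist for subsets of $\mathcal A$, with no marked leaf when $i$ is absent. Find learns each bit of $i$ by applying Lemma 4 to the labels in $\mathcal A$ that have that bit set.

The expected number of targets is at most $1$, so all are listed with probability $1-O(1/\Lambda)$. In that event the trial returns a number between $X_1$ and $X_{1+\eta/4}$, where $X_t=\#\{i:\xi_i\le tp_i^\alpha/R\}$. Both variables have variance at most $2$, and
$$\mathbb EX_1\ge P_\alpha/R-1/b,\qquad\mathbb EX_{1+\eta/4}\le P_\alpha/R+\eta/4 .$$
By Chebyshev's inequality, $R$ times the average of $O(\eta^{-2})$ trials has the required accuracy.

It remains to count gates. There are $b^{O(1)}$ calls to Find, and checking one listed label costs $\widetilde O(w\sqrt{bn})$. Since $\rho\le2$, we have $M\le b^{O(1)}/q$. Up to a factor $wb^{O(1)}$, one call to Find therefore costs
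$$q^{-1/2}M^{1/4}\le b^{O(1)}\max\big\{q^{-1/2},\ R^{-1/4}q^{(\alpha-3)/4}\big\}.$$
The first term in the maximum is at most $\sqrt{2bn}$. For $\alpha\le3$ so is the second, because $q\ge1/(2bn)$ and $R\ge n^{1-\alpha}$. For $\alpha\ge3$, the bound $q\le R^{1/\alpha}$ makes the second term at most $R^{-3/(4\alpha)}\le n^{\frac34(1-1/\alpha)}$. ∎

### D. Removing the upper bound

*Proof of Theorem 1.* We follow the search in [1]. Put $\eta=\min\{1,(\alpha-1)\epsilon\}/8$. For each $R=1,1/2,1/4,\dots$ with $R\ge n^{1-\alpha}$, take the median of $O(\log n)$ runs of Lemma 5. Keep the first estimate $\widetilde P$ that exceeds $3R/8$.

With high probability, all estimates made with $R\ge P_\alpha$ are accurate. An accurate estimate of at most $3R/8$ implies $P_\alpha\le R/2$, so the next value of $R$ is also an upper bound. The search stops because $P_\alpha\ge n^{1-\alpha}$.

At that point $P_\alpha>R/4$, so the relative error is at most $4\eta\le1/2$. The error of $(\log\widetilde P)/(1-\alpha)$ is then at most $8\eta/(\alpha-1)\le\epsilon$. Finally, choose $\sigma$ so small that the factor $b^{O(1)}$ is at most $n^\delta$. ∎

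### E. Element distinctness

**Corollary 1.** *Let $F:[n]\to[n^{O(1)}]$ have at most one colliding pair and be given by the standard function oracle. For every $\delta>0$, a circuit of size $O(n^{3/4+\delta})$ decides with bounded error whether $F$ is injective.*

*Proof.* Let $M$ be the least power of $\beta$ that is at least $n$, and let $f$ be an $\ell$-wise independent hash of the values into $[M]$. Use
$$u=M^{-1/2}\Big(\sum_y|y\rangle|0\rangle+(4\ell K)^{-1/2}\sum_x|f(F(x))\rangle|1,x,F(x)\rangle\Big).$$
The state $\hat u$ takes $\widetilde O(1)$ gates to prepare. By the moment bound above, each leaf receives at most $4\ell$ inputs, so $\|v_y\|^2\le1/K$.

Take $m=2$ and $\lambda=1$. Let $\Pi$ check that the two slots hold distinct inputs with equal values. Then $\|\Pi\Omega_y\|\ge1/(4\ell K)\ge b^{-3}$ at a leaf containing a collision, and it is zero elsewhere. Apply Lemma 4 with small $\sigma$. ∎

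## IV. Lower Bounds

**Theorem 2.** *Fix $\alpha>1$ and $\epsilon\in(0,1)$, and let $22\log_2n\le w\le n$. An estimator of size $G$ that makes $T$ queries and acts on $S$ qubits satisfies*
$$G=\Omega\big(n^{\frac34(1-1/\alpha)}/\sqrt w\big),\qquad T\sqrt S=\Omega\big(n^{1-1/\alpha}\big).$$

The next bound is known when the oracle width is unrestricted [6], [2]. We need it for narrow oracles, so the Appendix includes a proof.

**Theorem 3.** *For fixed non-integer $\alpha>1$, $\epsilon\in(0,1)$, and $\delta>0$, and for $w\ge22\log_2n$, every estimator makes $\Omega(n^{1/2-\delta})$ queries.*

Since $\frac34(1-1/\alpha)\ge\frac12$ for $\alpha\ge3$, Theorems 1–3 give our main conclusion.

**Corollary 2.** *Fix $\alpha>1$ with $\alpha\ne2$, and fix $\epsilon\in(0,1)$. If $22\log_2n\le w\le n^{o(1)}$, the least size of an estimator is $n^{\gamma(\alpha)+o(1)}$.*

The idea behind Theorem 2 is that a short stretch of a circuit touches few qubits. We show that this limits its response to a random perturbation of the oracle, whatever state the earlier gates have prepared.

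### A. Gaussian oracles

Put $d=n^{20}$ and $D=nd$. Identify $\mathbb R^D$ with the real span of the vectors $|x\rangle|i\rangle$ for $x\in[d]$ and $i\in[n]$. These fit in $w$ qubits and are orthogonal to $|0\rangle$. For $\psi\in\mathbb R^D$, define
$$J(\psi)=\tfrac\pi2\big(|\psi\rangle\langle0|-|0\rangle\langle\psi|\big),\qquad U(\psi)=e^{J(\psi)} .$$
The matrix $U(\psi)$ is always unitary, and
$$\|U(\psi)-U(\psi')\|\le\tfrac\pi2\|\psi-\psi'\|.\tag{5}$$
If $\|\psi\|=1$, then $U(\psi)|0\rangle=\psi$, so it is a purified oracle. We take $\psi=z/\sqrt D$ with $z$ standard Gaussian. The symbol $\nabla$ denotes differentiation in $z$, and $\|\cdot\|_F$ is the Euclidean norm over all indices.

A *word of duration $\tau$* is a product of fixed contractions and factors $\exp(tE\otimes J(\psi))$ with real $t$ and $\sum|t|\le\tau$. In each factor, $J(\psi)$ may act on any $w$ qubits, and $E$ is a fixed projector on the others. A circuit with $T$ queries is a word of duration $T$.

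By Duhamel's formula, the derivative of such a word with respect to $\psi$ in direction $v$ is $\pi\tau$ times an average of words of duration $\tau$. Each of them has one inserted factor, equal to $E\otimes|v\rangle\langle0|$ or its adjoint. The averaging measure depends on neither $\psi$ nor $v$.

**Lemma 6.** *Every entry $f$ of a word of duration $\tau$ satisfies $\|\nabla^rf\|_F\le(\pi\tau D^{-1/4})^r$ at every point.*

*Proof.* The $r$th derivative in $\psi$ is $(\pi\tau)^r$ times an average of $r$-linear forms. Each form comes from a word with $r_1$ inserted kets and $r_2$ inserted bras, where $r_1+r_2=r$.

Supply each inserted ket from a separate input register, and move the register on which each inserted bra acts to a separate output register. All operations are then contractions. Thus the form is a contraction from $(\mathbb C^D)^{\otimes r_1}$ to $(\mathbb C^D)^{\otimes r_2}$. Its rank is at most $D^{r/2}$, so its Frobenius norm is at most $D^{r/4}$. Passing from $\psi$ to $z$ multiplies this by $D^{-r/2}$. ∎

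### B. Sensitivity of a circuit on few qubits

**Lemma 7.** *Let $V(\psi)$ be a circuit on $g$ qubits with at most $T$ queries, where $T\ge1$ and $D^{1/4}\ge200gT^3$. Then*
$$\Gamma=\sum_{x=1}^D(\partial_{z_x}V)^\dagger(\partial_{z_x}V)\quad\text{satisfies}\quad\mathbb E\|\Gamma\|\le16g .$$

*Proof.* We have $\Gamma=D^{-1}\sum_x(\partial_{\psi_x}V)^\dagger\partial_{\psi_x}V$, which is $(\pi T)^2$ times an average of words of duration $2T$. Let $\Phi$ be either $\Gamma^g$ or $V\Gamma^g$. It is $(\pi T)^{2g}$ times an average of words of duration $3gT$, and it has $4^g$ entries. Lemma 6 gives
$$\|\nabla^g\Phi\|_F\le\big(6\pi^3gT^3D^{-1/4}\big)^g\le1 .$$

Let $W_j$ be the squared $L^2$ norm of the degree-$j$ Hermite component of $\Phi$. Then
$$\mathbb E\|\nabla^r\Phi\|_F^2=\sum_jj(j-1)\cdots(j-r+1)\,W_j.$$
Splitting the sum for $r=1$ at $j=g$ yields
$$\mathbb E\|\nabla\Phi\|_F^2\le g\,\mathbb E\|\Phi\|_F^2+\mathbb E\|\nabla^g\Phi\|_F^2\le g\,\mathbb E\operatorname{tr}\Gamma^{2g}+1 .$$
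The product rule gives $(\nabla V)\Gamma^g=\nabla(V\Gamma^g)-V\nabla(\Gamma^g)$. Therefore
$$\mathbb E\operatorname{tr}\Gamma^{2g+1}=\mathbb E\|(\nabla V)\Gamma^g\|_F^2\le4g\,\mathbb E\operatorname{tr}\Gamma^{2g}+4 .$$
Every $\mu\ge0$ satisfies $8g\mu^{2g}\le\mu^{2g+1}+(8g)^{2g+1}$. Applying this to the $2^g$ eigenvalues of $\Gamma$ gives
$$\mathbb E\operatorname{tr}\Gamma^{2g+1}\le2^g(8g)^{2g+1}+8\le(16g)^{2g+1}.$$
The lemma follows from Jensen's inequality. ∎

### C. Hiding a heavy label

*Proof of Theorem 2.* Put $\theta^2=e^3n^{1/\alpha-1}$. Let $v$ be a uniformly random coordinate vector of $\mathbb R^D$, independent of $\psi$, and set $\psi'=\psi+\theta v$.

With probability $1-o(1)$, every label has mass $(1+o(1))/n$ under $\hat\psi$, so the entropy is $\log n-o(1)$. Under $\hat\psi'$, with the same probability, one label has mass at least $(1-o(1))\theta^2$, so the entropy is at most $\log n-3+o(1)$. An estimator therefore distinguishes $U(\hat\psi)$ from $U(\hat\psi')$.

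Write $V$ and $V'$ for the circuit run with $U(\psi)$ and $U(\psi')$, and $\|\cdot\|_2$ for the root mean square norm over $(\psi,v)$. Normalization moves $\psi$ and $\psi'$ by $O(\theta^2)$ in expectation. We may assume that $T\theta^2$ is below a small constant, since otherwise both bounds hold. Then (5) gives
$$\|(V'-V)|0\rangle\|_2=\Omega(1),\qquad\text{and hence}\qquad T\theta=\Omega(1).\tag{6}$$

For an interval $I$ of consecutive gates, let $V_I$ and $V_I'$ be the corresponding products. Let $\Psi_I$ be the state entering $I$ in the run with $U(\psi)$. Define the linear response and the remainder by
$$X_I=\theta\,\partial_vV_I,\qquad \mathcal E_I=V_I'-V_I-X_I ,$$
where $\partial_v$ differentiates with respect to $\psi$. The state $\Psi_I$ depends on $\psi$ but not on $v$. So if $I$ touches $g$ qubits, Lemma 7 gives
$$\|X_I\Psi_I\|_2^2=\theta^2\,\mathbb E\langle\Psi_I|\Gamma_I\otimes I|\Psi_I\rangle\le16\theta^2g.\tag{7}$$
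We use this only with $T\le n$ and $g\le2n^2$, where the condition on $D=n^{21}$ holds.

If $I$ consists of an interval $A$ followed by an interval $B$, then
$$\mathcal E_I=V_B'\mathcal E_A+\mathcal E_BV_A+(V_B'-V_B)X_A .$$
Put $e_I=\|\mathcal E_I\Psi_I\|_2$. If $B$ contains $T_B$ queries and $A$ touches $g_A$ qubits, then (5) and (7) give
$$e_I\le e_A+e_B+8\theta\sqrt{g_A}\,\min\{1,\theta T_B\}.\tag{8}$$
By Taylor's theorem, $e_I=O(\theta^2)$ when $I$ contains at most one query.

For the size bound, assume $G\le n/2$ and pad $G$ to a power of two. An interval of $\tau$ gates touches at most $2w\tau$ qubits. Applying (8) along the dyadic subdivision of the circuit gives
$$e_{[1,G]}=O\Big(G\theta^2+\sum_{\tau=1,2,4,\dots}\frac G\tau\,\theta\sqrt{w\tau}\,\min\{1,\theta\tau\}\Big)=O\big(G\theta^{3/2}\sqrt w\big),$$
because the terms decay geometrically on both sides of $\tau=1/\theta$. By (7), the linear response of the whole circuit is $O(\theta\sqrt{wG})$. This is also $O(G\theta^{3/2}\sqrt w)$, since $G\theta=\Omega(1)$. Now (6) gives $G=\Omega(\theta^{-3/2}/\sqrt w)$.

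For the second bound, assume $S\le n^2$, since otherwise it is immediate. Apply (8) with $A$ a prefix of the circuit and $B$ the next segment containing one query. Adding the linear response gives
$$\|(V'-V)|0\rangle\|_2=O\big(T\theta^2\sqrt S+\theta\sqrt S\big)=O\big(T\theta^2\sqrt S\big).$$
By (6), $T\sqrt S=\Omega(\theta^{-2})$. ∎

## Appendix

### Proof of Lemma 3

We apply Lemma 1 with $P=\sum_r|r\rangle\langle r|\otimes[\Xi_r]$.

For a fixed clock value, each slot of $\Xi_r$ has the form in Lemma 2. Here $E_t=|t\rangle\langle t|$, $B_0=|\varnothing\rangle$, $B_t=B_{s,t}$, and $A$ is the known vector $\cos\theta_r|0\rangle+\sin\theta_r(\lambda a')^{-1/2}\sum_t|t\rangle$. Applying Lemmas 1 and 2 to all $km$ slots gives a batch test for $P$ in $\widetilde O(1)$ rounds.

Decompose according to the number $i$ of occupied slots:
$$\sqrt{\mu_r}\,\Xi_r=\sum_ic_{r,i}\,\Xi^{(i)},\qquad c_{r,i}=\sqrt{\mu_r}\cos^{m-i}\theta_r\sin^i\theta_r .$$
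The vectors $\Xi^{(i)}$ are orthogonal and do not depend on $r$. Controlled on $i$, let $Q$ project each pair of clock values $\{r,r+1\}$ with $r$ even onto $c_{r,i}|r\rangle+c_{r+1,i}|r+1\rangle$. It acts as the identity on unpaired values. Define $Q'$ in the same way for odd $r$. Both fix the ladder, and both have tests with $b^{O(1)}$ gates and no queries.

Let $\nu_r$ be the law of $i$ under $\hat\Xi_r$, so that $c_{r,i}^2\|\Xi^{(i)}\|^2=\mu_rZ_r\nu_r(i)$. A normalized slot makes the angle $\arctan(\sqrt{z_s}\tan\theta_r)$ with $|0\rangle|\varnothing\rangle$. This angle is $\sqrt2$-Lipschitz in $\theta_r$. Hence
$$1-|\langle\hat\Xi_r|\hat\Xi_{r+1}\rangle|^2\le2m\Big(\frac\pi{2h}\Big)^2\le\frac14 .$$
The two states are thus within trace distance $1/2$, and so $\sum_i\min\{\nu_r(i),\nu_{r+1}(i)\}\ge1/2$.

A vector in the range of $P$ has the form $\phi=\sum_rf_r\sqrt{\mu_r}\,|r\rangle\Xi_r$. Put
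$$\Delta=\sum_{r<h}|f_{r+1}-f_r|^2\min\{Z_r,Z_{r+1}\}.$$
Since $\mu_r\ge1/h$,
$$\|(I-Q)\phi\|^2+\|(I-Q')\phi\|^2=\sum_{r<h}|f_{r+1}-f_r|^2\sum_i\frac{c_{r,i}^2c_{r+1,i}^2}{c_{r,i}^2+c_{r+1,i}^2}\|\Xi^{(i)}\|^2\ge\frac\Delta{4h}.$$
By Cauchy–Schwarz and balance, the squared distance from $\phi$ to $f_0$ times the ladder is
$$\sum_r\mu_rZ_r|f_r-f_0|^2\le h\sum_{s<h}|f_{s+1}-f_s|^2\sum_{r>s}\mu_rZ_r\le2e^3h\Delta .$$
So (2) holds with $\tau=O(h)=O(\sqrt m)$. ∎

### Proof of Theorem 3

We use moment matching, as in [10]. Assume $\delta<1/2$, and fix an integer $r>\max\{\alpha+1,1/(2\delta)\}$. For $0\le j\le r$, put $x_j=\Lambda^j$ and $\omega_j=\prod_{i\ne j}(x_j-x_i)^{-1}$. These divided-difference weights annihilate all polynomials of degree below $r$. Their normalized positive and negative parts therefore define random variables $X^+,X^-$ with equal moments of every order below $r$.

As $\Lambda\to\infty$,
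$$|\omega_j|x_j^\alpha\sim\Lambda^{\alpha j-j(j-1)/2-r(r+1)/2}.$$
Consecutive exponents differ by $\alpha-j$, which is decreasing in $j$ and never zero. So one index dominates. Fix $\Lambda$ large enough that the $\alpha$th moments of $X^\pm$ differ by a factor greater than $e^{3(\alpha-1)}$. Rescale both variables so that their common mean is $1$.

Suppose an estimator makes $T\le n^{1/2-\delta}$ queries. Let $f(\psi)$ be the probability of any fixed output event when it is run with $U(\psi)$. Let $F(t_1,\dots,t_n)$ be the mean of $f$ when $\psi$ has independent centred Gaussian coordinates, of variance $t_i/(nd)$ on label $i$.

The function $f$ is an entry of a word of duration $2T$, so its partial derivatives of order $2r$ are at most $(2\pi T)^{2r}$ in absolute value. By the heat equation, each derivative in $t_i$ acts as $1/(2nd)$ times the Laplacian in the $d$ coordinates of label $i$. Hence
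$$|\partial_{t_i}^rF|\le(2\pi^2T^2/n)^r .$$
Start with independent $t_i\sim X^+$ and replace them one at a time by copies of $X^-$. By Taylor's theorem, $\mathbb EF$ changes in total by $O(n^{1-2\delta r})=o(1)$.

In both ensembles $\mathbb E\big|\|\psi\|-1\big|=O(n^{-1/2})$. By (5), normalizing $\psi$ changes the probability by $o(1)$. So the estimator cannot distinguish the two ensembles of valid oracles. By the law of large numbers, however, their entropies are
$$\log n-\frac{\log\mathbb E(X^\pm)^\alpha}{\alpha-1}+o(1)$$
with probability $1-o(1)$. These values differ by more than $2\epsilon$, a contradiction. ∎
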